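# FINITE-DIFFERENCE CONSTRAINTS WITH CONFIDENCE LEVELS ACCURATE TO EVERY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combettes and Pesquet used Stein's identity to build convex constraints on the finite differences of an image observed in Gaussian noise. They calibrated these constraints by a central limit theorem for stationary, finitely dependent images. We give a finite-sample calibration that needs no probabilistic model for the image. Suppose that the noise is white with known variance, and that the test functions are smooth and bounded, with bounded derivatives, and linearly independent modulo constants. With $n$ differences, the confidence level of the original constraint is then within $O(n^{-1})$ of its nominal value, uniformly over all images with a given dynamic range. Our main result is that, for every $r$, a bound computed from the data reduces this error to $O(n^{-r})$, although every pixel is an unknown parameter. Nonsmooth test functions reach the same accuracy after a vanishing regularization.

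## 1. INTRODUCTION

Let $\overline x\in\mathcal H=\mathbb R^{N\times M}$ be an image observed through

$$y=L\overline x+u, \tag{1}$$

where $L$ is a known linear operator and $u$ is Gaussian noise. Set theoretic restoration looks for $\overline x$ in an intersection of convex sets. When one of these sets is built from $y$, we need to know the probability that it contains $\overline x$.

Combettes and Pesquet [5] built such sets from Stein's identity [11], applied to the $n$ vertical or horizontal differences of $y$. Their Theorem 4 states that the underlying statistic, normalized by a consistent covariance estimate, is asymptotically standard normal. The image $L\overline x$ is modeled there as a stationary, finitely dependent random field, and no rate is given.

Several later results bear on this theorem. Bellec and Zhang studied the variance formula for general statistics of Stein type [2] and obtained normal approximations for them [3]. For scalar self-normalized sums of locally dependent variables, Berry–Esseen bounds of order $n^{-1/2}$ are due to Zhang [15] and to Cai, Shao, and Zhang [4]. Edgeworth expansions are known for studentized statistics of mixing sequences [7], for Skorohod integrals [9], and for Wiener functionals [13], but their coefficients depend on the unknown distribution. For identically distributed samples, Hall [6], Withers [14], and Abramovitch and Singh [1] estimated such coefficients and removed the error terms one at a time. In (1), the coefficients depend on $n$ unknown differences, each observed once, and replacing these by their noisy values produces a bias that does not vanish in general.

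In this paper, we show that the expansion can nevertheless be inverted to every order. The reason is that each coefficient is the expectation of a statistic whose formula does not involve the image. Under smoothness and nondegeneracy conditions, we obtain sets of the same shape as in [5] whose confidence level is correct up to $O(n^{-r})$, for any prescribed $r$. We know of no earlier result of this kind for Stein-type constraints. The successive corrections follow the scheme of [1, 6, 14]. The use of a differential equation for the characteristic function goes back to Tikhomirov [12], and our truncation and Fourier inversion are in the manner of [9, 13].

Section 2 describes the constraints. Section 3 contains the main theorem and its proof. In Section 4, we compute the first correction for one test function and show by an example that a deterministic bound cannot in general beat the order $n^{-1}$.

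## 2. CONSTRAINTS BASED ON FINITE-DIFFERENCE INFORMATION

Throughout, $\overline x$ is deterministic unless otherwise stated, and $D\colon\mathcal H\to\mathbb R^n$ is linear. We write

$$B=Dy=\overline\alpha+C,\qquad \overline\alpha=DL\overline x,$$

where $C=Du$ is centered Gaussian with a known, possibly singular, covariance matrix $\Gamma$. For $1\le e\le n$, let $\psi_e=(\psi_{e,1},\dots,\psi_{e,q})^\top\colon\mathbb R\to\mathbb R^q$ be test functions. Set

$$Z=\sum_e\big(\Gamma_{ee}\psi_e'(B_e)-C_e\psi_e(B_e)\big),$$

$$V=\sum_{e,e'}\Big(\Gamma_{ee'}\psi_e(B_e)\psi_{e'}(B_{e'})^\top+\Gamma_{ee'}^2\psi_e'(B_e)\psi_{e'}'(B_{e'})^\top\Big),$$

and $T=V^{-1/2}Z$. A bound $\widehat\zeta$ defines the closed convex set

$$S(\widehat\zeta)=\Big\{x\in\mathcal H\ \Big|\ \Big\|V^{-1/2}\sum_e\big(((DLx)_e-B_e)\psi_e(B_e)+\Gamma_{ee}\psi_e'(B_e)\big)\Big\|\le\widehat\zeta\Big\}. \tag{2}$$

Thus $\overline x\in S(\widehat\zeta)$ if and only if $\|T\|\le\widehat\zeta$. When $V$ is singular, we put $T=0$ and $S(\widehat\zeta)=\mathcal H$.

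The setting of [5] is the following case: $u$ is white with variance $\sigma^2$, $\psi_e=\psi$, and $D$ computes the differences in one direction, divided by $\sqrt2$. Then $\Gamma_{ee}=\sigma^2$, $\Gamma_{ee'}=-\sigma^2/2$ for consecutive differences, and the other entries vanish. In this case $Z$ and $V$ are the statistics of [5, Theorem 4].

We regard all random variables as functions of $B$. For a function $F$ and vector fields $g=(g_e)$ and $h=(h_e)$, define

$$\nabla_e=\sum_{e'}\Gamma_{ee'}\frac{\partial}{\partial B_{e'}},\qquad \nabla_g=\sum_eg_e\nabla_e,\qquad \delta g=\sum_e(C_eg_e-\nabla_eg_e),$$

$$\langle g,h\rangle=g^\top\Gamma h+\sum_{e,e'}(\nabla_{e'}g_e)(\nabla_eh_{e'}).$$

The operator $\nabla_g$ acts on fields componentwise. The next two identities are standard [8, 11].

**Lemma 1** *If $F$ and $g$ are of class $C^1$ and are square integrable together with their first derivatives, and if $h$ is of class $C^2$, then*

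$$\mathsf E(F\,\delta g)=\mathsf E\nabla_gF,\qquad \nabla_g\,\delta h=\langle g,h\rangle+\delta(\nabla_gh). \tag{3}$$

*Proof.* The first identity is Stein's identity applied to each $g_eF$. The second follows from $\nabla_eC_{e'}=\Gamma_{ee'}$ and the product rule. ∎

For the fields $f_i=(-\psi_{e,i}(B_e))_e$, we have $Z_i=\delta f_i$ and $V_{ij}=\langle f_i,f_j\rangle$.

## 3. FINITE-SAMPLE ANALYSIS

### 3.1. Main result

The following conditions involve an integer $K$ and a number $\rho\ge2$. We denote the $L^m$ norm by $\|\cdot\|_m$.

**Assumption 2**

i) $\max_e\sum_{e'}|\Gamma_{ee'}|\le\rho$;

ii) *each $\psi_e$ is of class $C^K$, and $\|\psi_e^{(k)}(B_e)\|_K\le\rho$ for $0\le k\le K$;*

iii) $\mathsf EV\succeq(n/\rho)I$.

We now describe the statistics from which the corrections are built. Take a finite connected multigraph whose vertices $v$ carry labels $i_v\in\{1,\dots,q\}$ and $k_v\ge0$, and form

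$$\sum_{(e_v)}\ \prod_{\text{edges }vw}\Gamma_{e_ve_w}\prod_v\psi^{(k_v)}_{e_v,i_v}(B_{e_v}). \tag{4}$$

A linear combination of such expressions, with numerical coefficients, is a *local sum*. If the index of one vertex, the root, is held equal to $e$, we obtain the component $g_e$ of a vector field. Linear combinations of these are *local fields*. For example, $f_i$ is a local field and $V_{ij}$ is a local sum. For finite differences in white noise, (4) has at most a constant times $n$ nonzero terms.

For a local sum $s$ and a local field $g$, set

$$\epsilon=n^{-1/2},\qquad \overline s=s/n,\qquad \xi_g=\epsilon\,\delta g,\qquad \partial_g=\epsilon\nabla_g.$$

Let $\overline V=V/n$. Let $\mathcal O$ be the real algebra generated by the averages $\overline s$ and by the entries of the map $A\mapsto A^{-1/2}$ and of all its derivatives, evaluated at $\overline V$. Its elements are called *observables*, and they are set to zero when $V$ is singular. An observable is a fixed formula in $B$, $\Gamma$, and the test functions. It involves neither $\overline\alpha$ nor $\rho$.

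In Sections 3.1–3.3, $X=O(\eta)$ means that $|X|\le c\rho^K\eta$ whenever Assumption 2 holds with $K$. Here $c$ and $K$ depend only on $q$ and on the fixed formulas and parameters under discussion. Finitely many such estimates can be combined by increasing $K$.

**Lemma 3** *Let $s$ be a local sum, let $g,h$ be local fields, and let $m\ge2$. Then $\nabla_gs$ and $\langle g,h\rangle$ are local sums, $\nabla_gh$ is a local field, and*

$$\partial_g\overline s=\epsilon\,\overline{\nabla_gs},\qquad \partial_g\xi_h=\overline{\langle g,h\rangle}+\epsilon\,\xi_{\nabla_gh}. \tag{5}$$

*Moreover, Assumptions 2.i) and 2.ii) alone give $\mathsf EZ=0$, $\mathsf{Cov}\,Z=\mathsf EV$, and*

$$\|\overline s\|_m=O(1),\qquad\|\xi_g\|_m=O(1),\qquad\|\overline s-\mathsf E\overline s\|_m=O(\epsilon).$$

*Proof.* Each of the three operations joins two connected graphs by one or two edges and raises some labels $k_v$. This proves the first claim. Both (5) and the first two moments of $Z$ follow from (3).

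In (4), keep a spanning tree and bound the factors of the other edges by $\rho$. Apply Hölder's inequality to the product over the vertices, and sum the indices starting from the leaves. This gives $\|\overline s\|_m=O(1)$.

Next, let $b$ be a product of averages. By (3),

$$\mathsf E(b\,\xi_{g_1}\cdots\xi_{g_k})=\mathsf E\,\partial_{g_1}(b\,\xi_{g_2}\cdots\xi_{g_k}).$$

By (5), the right side is a sum of terms of the same form with fewer factors $\xi$, multiplied by powers of $\epsilon\le1$. Induction on $k$ shows that all these expectations are $O(1)$. Hence so are the even moments of $\xi_g$.

Finally, the gradient $g$ of $s$ is a local field, so $g^\top\Gamma g$ is a local sum. The Gaussian Poincaré inequality in $L^m$ [10] states that $\|s-\mathsf Es\|_m\le c_m\|(g^\top\Gamma g)^{1/2}\|_m$, and the right side is $O(\sqrt n)$. ∎

Let $\mathcal N$ be a standard normal vector in $\mathbb R^q$ with density $\phi$. For $p\in\,]0,1[$, define $\zeta$ by $\mathsf P(\|\mathcal N\|\le\zeta)=p$. This is the bound used in [5].

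**Theorem 4** *Fix $q\ge1$, $r\ge1$, and $p\in\,]0,1[$. There exist constants $c$ and $K$, observables $a_1,\dots,a_{r-1}$, and polynomial maps $H_1,\dots,H_{2r-1}\colon\mathbb R^q\to\mathbb R^q$ with observable coefficients, all determined by $(q,r,p)$, such that the following hold whenever Assumption 2 is satisfied with this $K$.*

i) *The uncorrected statistics satisfy*

$$\|(\mathsf{Cov}\,Z)^{-1}V-I\|_r+d_{\rm TV}(T,\mathcal N)\le c\rho^Kn^{-1/2},\qquad \big|\mathsf P(\overline x\in S(\zeta))-p\big|\le c\rho^Kn^{-1}.$$

ii) *The data-driven bound $\zeta_r=\zeta\big/\big|1+\sum_{k=1}^{r-1}n^{-k}a_k\big|$ satisfies*

$$\big|\mathsf P(\overline x\in S(\zeta_r))-p\big|\le c\rho^Kn^{-r},\qquad \mathsf P(|\zeta_r-\zeta|>n^{-3/4})\le c\rho^Kn^{-r}.$$

iii) *The corrected statistic satisfies*

$$d_{\rm TV}\Big(T+\sum_{k=1}^{2r-1}n^{-k/2}H_k(T),\ \mathcal N\Big)\le c\rho^Kn^{-r}.$$

No stationarity, finite range of dependence, or Cramér condition is assumed. The proof constructs $a_k$ and $H_k$ by a finite recursion. We do not evaluate $c$ and $K$.

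### 3.2. Expansions with observable coefficients

Let $\mathcal P$ be the algebra generated by $\mathcal O$, $\epsilon$, and the variables $\xi_g$. Below, $z=\mathrm it$ with $t\in\mathbb R^q$, and $z\cdot z=-\|t\|^2$. We give a parity to the expressions in $\mathcal P[z]$ by declaring observables even and $\epsilon$, $\xi_g$, $z_j$ odd. By (5) and the chain rule, $\partial_g$ maps $\mathcal O$ into $\epsilon\mathcal O$, maps $\mathcal P$ into itself, and reverses parity.

Put $R=\overline V^{-1/2}$, so that $T_j=\sum_lR_{jl}\xi_{f_l}$ is odd. Put also $\Delta_j=\sum_lR_{jl}\partial_{f_l}$. Since $R\overline VR=I$, (5) gives

$$\partial_gT_j\in\mathcal O+\epsilon\mathcal P,\qquad \Delta_jT_k=I_{jk}+\epsilon P_{jk}, \tag{6}$$

with $P_{jk}\in\mathcal P$ odd.

Fix a smooth function $\chi_0\colon\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1/8]$ and to $0$ on $[1/5,+\infty[$. With $\|\cdot\|_F$ the Frobenius norm, set

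$$\chi=\chi_0\big(\rho^2\|\overline V-\mathsf E\overline V\|_F^2\big),\qquad\widetilde{\mathsf E}F=\mathsf E(\chi F).$$

The support of $\chi$ lies in $\Omega=\{\|\overline V-\mathsf E\overline V\|_F<1/(2\rho)\}$, where $\overline V\succeq I/(2\rho)$. The formula $A^{-1/2}=\pi^{-1}\int_0^\infty(A+sI)^{-1}s^{-1/2}ds$ shows that every derivative of $A\mapsto A^{-1/2}$ is $O(1)$ there. Lemma 3 and Markov's inequality therefore give, for all $m$ and all $P\in\mathcal P$,

$$\|1_\Omega P\|_m=O(1),\qquad\mathsf P(\chi\ne1)=O(\epsilon^m). \tag{7}$$

The variable $\partial_g\chi$ has $O(1)$ moments and vanishes where $\chi=1$. Hence, for $F=Pe^{z\cdot T}$ with $P\in\mathcal P$, (3) yields, uniformly in $z$ and for every $m$,

$$\widetilde{\mathsf E}(\xi_gF)=\widetilde{\mathsf E}\,\partial_gF+O(\epsilon^m), \tag{8}$$

$$\widetilde{\mathsf E}(T_jF)=\widetilde{\mathsf E}(\Delta_jF+\epsilon b_jF)+O(\epsilon^m). \tag{9}$$

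Here $b_j\in\mathcal O$ is defined by $\epsilon b_j=\sum_l\partial_{f_l}R_{jl}$.

For a real polynomial $H$, let $H^*(z)=\mathsf EH(\mathcal N+z)$, and extend $*$ to $\mathcal O[x]$ by $\mathcal O$-linearity. The Hermite polynomials satisfy $\mathrm{He}_\nu^*(z)=z^\nu$.

**Lemma 5** *For $P\in\mathcal P[z]$ and $\ell\ge0$, there are $\pi_0,\dots,\pi_{\ell-1}\in\mathcal O[z]$ and an integer $k_0$ such that*

$$\widetilde{\mathsf E}\big(Pe^{z\cdot T}\big)=e^{z\cdot z/2}\sum_{k<\ell}\epsilon^k\,\widetilde{\mathsf E}\pi_k(z)+O\big(\epsilon^\ell(1+\|t\|)^{k_0}\big). \tag{10}$$

*The formulas $\pi_k$ depend only on the formula $P$ and on $\ell$. They can be chosen with the following properties.*

- *If $P$ is even or odd, every $\epsilon^k\pi_k$ has the parity of $P$.*
- *If $P=H(T)$ with $H\in\mathcal O[x]$, then $\pi_0=H^*$.*
- *If $P=1$, then $\pi_k(0)=0$ for $k\ge1$.*

*Proof.* The case $\ell=0$ is (7). Assume the result for $\ell$, and let us prove it for $\ell+1$. The induction hypothesis covers all multiples of $\epsilon$, and powers of $z$ factor out. It therefore suffices to treat $P=a\,\xi_{g_1}\cdots\xi_{g_d}$ with $a\in\mathcal O$. We use a second induction, on $d$.

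Let $d=0$, and set $U(s)=\widetilde{\mathsf E}(ae^{sz\cdot T})$ for $s\in[0,1]$. Define $P_j\in\mathcal O$ by $\epsilon P_j=\Delta_ja+\epsilon b_ja$, and let

$$G_s=\sum_jz_jP_j+sa\sum_{j,k}z_jz_kP_{jk}.$$

By (6) and (9),

$$U'(s)=s(z\cdot z)U(s)+\epsilon\,\widetilde{\mathsf E}(G_se^{sz\cdot T})+O(\epsilon^m\|t\|).$$

Since $z\cdot z\le0$, integration gives

$$U(1)=e^{z\cdot z/2}\,\widetilde{\mathsf E}a+\epsilon\int_0^1e^{(1-s^2)z\cdot z/2}\,\widetilde{\mathsf E}(G_se^{sz\cdot T})\,ds+O(\epsilon^m\|t\|). \tag{11}$$

Apply the induction hypothesis to $P_j$ and $aP_{jk}$ at the point $sz$. The two Gaussian factors multiply to $e^{z\cdot z/2}$, and what remains is a polynomial in $s$, which we integrate. This proves (10) for $P=a$, with $\pi_0=a$. The other $\pi_k$ vanish at $z=0$ because $G_s$ does.

Now let $d\ge1$ and write $P=\xi_gP'$. By (8), we may replace $P$ by

$$\partial_gP'+P'\sum_jz_j\,\partial_gT_j.$$

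By (5) and (6), each term here either is a multiple of $\epsilon$ or has fewer than $d$ factors $\xi$. This completes both inductions. All the replacements preserve parity, and none involves $\overline\alpha$.

For $P=H(T)$, we use (9) in place of (8). It replaces $T_jH(T)$ by $(\partial H/\partial x_j+z_jH)(T)$ plus a multiple of $\epsilon$. Stein's identity for $\mathcal N$ gives $(x_jH)^*=(\partial H/\partial x_j)^*+z_jH^*$. Induction on the degree of $H$ then yields $\pi_0=H^*$. ∎

Call $W$ *admissible* if $W=T+\epsilon Q$, where the components of $Q$ are even elements of $\mathcal P$. An *expansion of length $\ell$* of $W$ is a family $(\pi_k)_{k<\ell}$ in $\mathcal O[z]$ such that $\widetilde{\mathsf E}e^{z\cdot W}$ equals the right side of (10), and

$$\pi_0=1,\qquad\pi_k(0)=0,\qquad\pi_k(-z)=(-1)^k\pi_k(z)\qquad(k\ge1).$$

By Lemma 5, $T$ has expansions of every length.

**Lemma 6** *If an admissible $W$ has an expansion $(\pi_k)$ of length $\ell+2$, then, uniformly over Borel sets $A\subset\mathbb R^q$,*

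$$\mathsf P(W\in A)=\mathsf P(\mathcal N\in A)+\sum_{1\le k<\ell}\epsilon^k\,\widetilde{\mathsf E}\int_A\pi_k(-\partial_x)\phi(x)\,dx+O(\epsilon^\ell). \tag{12}$$

*Proof.* By (6), the matrix $J=(\Delta_jW_k)_{j,k}$ is the identity plus $\epsilon$ times a matrix with entries in $\mathcal P$. Set $\chi_1=\chi\,\chi_0(\|J-I\|_F^2)$. By (7), $\mathsf E(1-\chi_1)=O(\epsilon^m)$ for every $m$. It is therefore enough to approximate the measure $\mu(A)=\mathsf E(\chi_11_A(W))$.

On the support of $\chi_1$, we have $\|J^{-1}\|\le2$ and

$$z_ke^{z\cdot W}=\sum_{j,l}(J^{-1})_{kj}R_{jl}\,\partial_{f_l}e^{z\cdot W}.$$

By (3), $\mathsf E(F\,\partial_ge^{z\cdot W})=\mathsf E((\xi_gF-\partial_gF)e^{z\cdot W})$ for the truncated functions $F$ that occur here. Applying these two identities $m$ times gives

$$z_k^m\,\mathsf E(\chi_1e^{z\cdot W})=\mathsf E(F_me^{z\cdot W}).$$

The variable $F_m$ does not depend on $z$ and vanishes outside the support of $\chi_1$. It is a polynomial in elements of $\mathcal P$, in $\rho$, in the entries of $J^{-1}$ and $\mathsf E\overline V$, and in derivatives of $\chi_0$ evaluated at the two arguments above. Thus $\mathsf E|F_m|=O(1)$, and the Fourier transform of $\mu$ satisfies $\widehat\mu(t)=O(\|t\|^{-m})$ for every $m$.

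Let $w=\sum_{k<\ell+2}\epsilon^k\,\widetilde{\mathsf E}\pi_k(-\partial_x)\phi$. Then $\widehat\mu-\widehat w$ is both $O(\epsilon^{\ell+2}(1+\|t\|)^{k_0})$ and $O(\|t\|^{-m})$. Put $\eta=1/(k_0+q)$ and take $m\ge q+(\ell+1)/\eta$. Splitting the integral at $\|t\|=\epsilon^{-\eta}$, we get

$$\int|\widehat\mu-\widehat w|=O(\epsilon^{\ell+1}).$$

Hence $\mu$ has a density that is uniformly within $O(\epsilon^{\ell+1})$ of $w$. The ball of radius $\epsilon^{-1/q}$ has volume $O(1/\epsilon)$, so the $L^1$ error on this ball is $O(\epsilon^\ell)$. Outside the ball, $\mu$ and $|w|$ have mass $O(\epsilon^\ell)$, since all their moments are $O(1)$. Finally, the terms $k=\ell$ and $k=\ell+1$ of $w$ are $O(\epsilon^\ell)$ in $L^1$, and $\widetilde{\mathsf E}1=1+O(\epsilon^\ell)$. ∎

### 3.3. Proof of Theorem 4

All expansions below have length $2r+2$. For $\pi\in\mathcal O[z]$, define the observable

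$$\Lambda(\pi)=\int_{\|x\|\le\zeta}\pi(-\partial_x)\phi(x)\,dx.$$

By symmetry, $\Lambda(\pi_k)=0$ when $k$ is odd.

i): The bound on $V$ follows from Lemma 3 and Assumption 2.iii). The other two bounds follow from (12) with $W=T$, since $\Lambda(\pi_1)=0$.

For ii) and iii), we need the effect of a perturbation. Let $W=T+\epsilon Q$ be admissible with expansion $(\pi_j)$. Let $k\ge1$, and let $H\in\mathcal O[x]^q$ have the parity of $k+1$. Then $W'=W+\epsilon^kH(T)$ is admissible, and

$$e^{z\cdot W'}-e^{z\cdot W}=e^{z\cdot T}e^{\epsilon z\cdot Q}\big(e^{\epsilon^kz\cdot H(T)}-1\big).$$

The exponents are purely imaginary, so Taylor's formula and (7) apply. Up to a remainder of the size allowed in (10), the expectation $\widetilde{\mathsf E}$ of this difference is

$$\widetilde{\mathsf E}\Big(\big(\epsilon^kz\cdot H(T)+\epsilon^{k+1}P\big)e^{z\cdot T}\Big),$$

where $\epsilon^{k+1}P\in\mathcal P[z]$ is even and vanishes at $z=0$. Expand the coefficient of each power of $z$ by Lemma 5, and add the result to the expansion of $W$. We obtain an expansion $(\pi_j')$ of $W'$ with

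$$\pi_j'=\pi_j\quad(j<k),\qquad\pi_k'(z)=\pi_k(z)+z\cdot H^*(z). \tag{13}$$

ii): For even $k$ and $H(x)=ax$ with $a\in\mathcal O$, (13) reads $\pi_k'=\pi_k+a\,z\cdot z$. The number $\Lambda(z\cdot z)$ is the outward flux of the gradient of $\phi$ through the sphere of radius $\zeta$, so it is strictly negative. The choice

$$a=-\Lambda(\pi_k)/\Lambda(z\cdot z)\in\mathcal O \tag{14}$$

therefore makes $\Lambda(\pi_k')=0$. Start from $T$ and perform this step for $k=2,4,\dots,2r-2$ in turn. We arrive at

$$W=\Big(1+\sum_{k=1}^{r-1}n^{-k}a_k\Big)T,$$

whose expansion satisfies $\Lambda(\pi_j)=0$ for $1\le j<2r$. Lemma 6 gives $\mathsf P(\|W\|\le\zeta)=p+O(n^{-r})$, and this event is $\{\overline x\in S(\zeta_r)\}$. The estimate on $\zeta_r-\zeta$ follows from (7) and Markov's inequality.

iii): Since $\pi_k(0)=0$ and $\pi_k$ has the parity of $k$, we can write

$$\pi_k(z)=-\sum_{j,\nu}b_{j\nu}z_jz^\nu,$$

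with $b_{j\nu}\in\mathcal O$ and $|\nu|\equiv k+1 \pmod 2$. Let the $j$th component of $H_k$ be $\sum_\nu b_{j\nu}\mathrm{He}_\nu$. Then $\pi_k'=0$ by (13). Perform this step for $k=1,\dots,2r-1$ in turn, and apply Lemma 6. ∎

### 3.4. Application to first-order differences

We return to the setting of [5] described in Section 2. Fix $\tau,\theta>0$, and call an image *moderate* if $|\overline\alpha_e|\le\tau$ for at least $\theta n$ indices $e$. All images for which $L\overline x$ has a given dynamic range are moderate, with $\theta=1$ and a common $\tau$.

**Corollary 7** *Suppose that $\psi$ is locally absolutely continuous, that $\psi'$ is locally square integrable, and that the components of $\psi'$ are linearly independent. Below, $n\ge 2$ and $c$ depends only on $\psi,\sigma,\tau,\theta,p,r$.*

i) *Suppose that $\psi$ is smooth and bounded, with bounded derivatives of all orders. Then, for every moderate image,*

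$$|\mathsf P(\overline x\in S(\zeta))-p|\le cn^{-1},\qquad|\mathsf P(\overline x\in S(\zeta_r))-p|\le cn^{-r}.$$

*If $S(\zeta_{r+1})$ is replaced by $\mathcal H$ whenever $\lambda_{\min}(V)<n/\log n$, then it contains $\overline x$ with probability at least $p-cn^{-r}$ for every image, moderate or not.*

ii) *In general, there are smooth compactly supported functions $\psi^{[n]}$, depending only on $\psi$, with the following property. For every $r$ and every moderate image, the set $S(\zeta_{r+1})$ built from $\psi^{[n]}$ contains $\overline x$ with a probability within $cn^{-r}$ of $p$.*

iii) *Let the image be deterministic, or random and independent of $u$, and let it be moderate with probability tending to one. Suppose that the average of the densities of the $B_e$ is at most a fixed bounded function $w$, with $\|\psi\|_w^2=\int(\|\psi\|^2+\|\psi'\|^2)w<+\infty$. Then $T(\psi)-T(\psi^{[n]})\to0$ in probability, and $T(\psi)\overset{\rm d}{\to}\mathcal N$.*

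*Proof.* The absolute row sums of $\Gamma$ are at most $2\sigma^2$. By diagonal dominance, the matrix $(\Gamma_{ee'}^2)$ is at least $(\sigma^4/2)I$. Hence

$$V\succeq\frac{\sigma^4}2\sum_e\psi'(B_e)\psi'(B_e)^\top.$$

Choose a compact interval $\mathcal I$ on which the components of $\psi'$ are linearly independent. When $|\overline\alpha_e|\le\tau$, the density of $B_e$ is bounded below on $\mathcal I$. Thus there is $c_0=c_0(\sigma,\tau,\theta,\mathcal I)>0$ such that, for moderate images,

$$\mathsf EV\succeq c_0n\int_{\mathcal I}\psi'\psi'^\top. \tag{15}$$

i): By (15), Assumption 2 holds with $\rho$ independent of $n$ and of the moderate image, and Theorem 4 applies. For an arbitrary image and large $n$, there are two cases. If $\lambda_{\min}(\mathsf EV)\ge n/(2\log n)$, apply Theorem 4 with $r+1$ and $\rho=2\log n$. Otherwise, Lemma 3 shows that $\lambda_{\min}(V)<n/\log n$ outside an event of probability at most $cn^{-r}$.

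ii): Let $\vartheta$ be smooth and compactly supported, with $\vartheta=1$ on $[-1,1]$. Choose a smooth compactly supported $\varphi_j$ within $1/j$ of $\vartheta(\cdot/j)\psi$ in $H^1(\mathbb R)$. Let $j(n)$ be the largest $j\le n$ such that $\max_{k\le j}\|\varphi_j^{(k)}\|_\infty\le\log n$, or $1$ if there is none. Set $\psi^{[n]}=\varphi_{j(n)}$.

Then $j(n)\to+\infty$, and the integral in (15) for $\psi^{[n]}$ converges to that for $\psi$. For each $K$ and all large $n$, Assumption 2 thus holds with $\rho=\log n$. Apply Theorem 4 with $r+1$.

iii): Dominated convergence and the boundedness of $w$ give $\|\varphi_j-\psi\|_w\to0$. For smooth compactly supported $\varphi$, Lemma 3, applied conditionally on the image, gives

$$\mathsf E\|Z(\varphi)\|^2=\mathsf E\operatorname{tr}V(\varphi)\le cn\|\varphi\|_w^2.$$

Applying this to $\varphi_m-\psi^{[n]}$ and letting $m\to+\infty$, Fatou's lemma extends the bound to $\varphi=\psi-\psi^{[n]}$. The Cauchy–Schwarz inequality also gives

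$$\mathsf E\|V(\psi)-V(\psi^{[n]})\|\le cn\|\psi-\psi^{[n]}\|_w\big(\|\psi\|_w+\|\psi^{[n]}\|_w\big).$$

So replacing $\psi$ by $\psi^{[n]}$ changes $\epsilon Z$ and $\overline V$ by terms tending to zero in probability. Moreover, $\epsilon Z(\psi^{[n]})$ is bounded in $L^2$. By (15) and Lemma 3, $\lambda_{\min}(\overline V(\psi^{[n]}))$ exceeds a positive constant with probability tending to one. The first claim follows. The second then follows from Theorem 4.i), applied conditionally on the image. ∎

Under the hypotheses of [5, Theorem 4], we can take for $w$ the common density of the $B_e$. Choose $\tau$ with $\mathsf P(|\overline\alpha_e|\le\tau)\ge3/4$, and take $\theta=1/2$. Split the differences into finitely many families, each consisting of independent variables. Hoeffding's inequality then shows that the image is moderate except with probability exponentially small in $n$. Hence, when the components of $\psi'$ are linearly independent, iii) recovers the limit law of [5], and ii) gives a set with error $O(n^{-r})$ under the same hypotheses. For nonsmooth $\psi$, we claim no rate for the unregularized set.

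The two functions used in the experiment of [5] are $\tanh(v/a)$ and $v(\tanh((v+b)/a)-\tanh((v-b)/a))$, with $a,b>0$. They satisfy the hypotheses of i), so they need no regularization.

## 4. ANALYTICAL EXAMPLE

We carry out the first step of the recursion for $q=1$. Let $f=f_1$ and $g=\nabla_ff$, and define

$$v=\frac{\nabla_fV}{V^{3/2}},\qquad w=\frac{\langle f,g\rangle}{V^{3/2}},\qquad \kappa=\frac{\nabla_f^2V+\nabla_gV}{V^2},\qquad \lambda=\frac{\nabla_f\langle f,g\rangle+\langle f,\nabla_gf\rangle}{V^2}.$$

The first two belong to $\epsilon\mathcal O$ and the last two to $\epsilon^2\mathcal O$. Write $[P]=\widetilde{\mathsf E}(Pe^{zT})$, $\partial=V^{-1/2}\nabla_f$, and $X=\delta g/V$. Then

$$\partial T=1+X-\tfrac12vT,\qquad\partial v=V^{-2}\nabla_f^2V-\tfrac32v^2,\qquad\partial w=V^{-2}\nabla_f\langle f,g\rangle-\tfrac32vw.$$

We omit terms $\epsilon^3[P]$ with $P\in\mathcal P[z]$, which affect only the $\pi_k$ with $k\ge3$. Equations (8) and (9) give

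$$\begin{aligned}
[T]&=z[1]+\big[-\tfrac12v+zX-\tfrac12zvT\big],\\
[X]&=\big[zw+z^2V^{-2}\langle f,\nabla_gf\rangle-(1+\tfrac12z^2)V^{-2}\nabla_gV\big],\\
[vT]&=\big[zv+\partial v-\tfrac12v^2+z^2(vw-\tfrac12v^2)\big].
\end{aligned}$$

The first-order part of $[T]-z[1]$ is $[-v/2+z^2(w-v/2)]$, so (11) gives

$$\epsilon\pi_1=-\tfrac12vz+\tfrac16(2w-v)z^3.$$

For $b\in\{v,w\}$, (11) also gives $[b]=e^{z^2/2}\,\widetilde{\mathsf E}(b+z\,\partial b+\epsilon\pi_1b)$. Substituting this and integrating in $z$, we find $\epsilon^2\pi_2=c_2z^2+c_4z^4+c_6z^6$, where

$$c_2=v^2-\frac\kappa2,\qquad c_4=\frac\lambda4-\frac\kappa8-\frac{2vw}3+\frac{v^2}3,\qquad c_6=\frac{(2w-v)^2}{72}.$$

For even $j\ge2$, $\Lambda(z^j)=-2\,\mathrm{He}_{j-1}(\zeta)\phi(\zeta)$. Set

$$\omega=c_2+(\zeta^2-3)c_4+(\zeta^4-10\zeta^2+15)c_6.$$

Then (12) and (14) yield

$$\mathsf P(\overline x\in S(\zeta))=p-2\zeta\phi(\zeta)\,\widetilde{\mathsf E}\omega+O(n^{-2}),\qquad\zeta_2=\frac{\zeta}{|1-\omega|}. \tag{16}$$

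Now consider the vertical differences of a $2\times n$ image, with $\sigma=1$, $\psi$ the identity, and $\overline\alpha_e=\alpha$ for all $e$. Here $\Gamma=I$, and Assumption 2 holds with $\rho$ depending only on $\alpha$ and $K$. We have $V=\|B\|^2+n$. With $s=\|B\|^2/V$,

$$v=-2sV^{-1/2},\qquad w=-V^{-1/2},\qquad\kappa=6s/V,\qquad\lambda=(1+2s)/V.$$

Since $1/V=(1-s)/n$, it follows that $n\omega=(1-s)\Pi(s)$, where

$$\Pi(s)=4s^2-3s+(\zeta^2-3)\frac{3-19s+16s^2}{12}+(\zeta^4-10\zeta^2+15)\frac{(1-s)^2}{18}.$$

As $n\to+\infty$, $s$ tends to $(1+\alpha^2)/(2+\alpha^2)$, which ranges over $[1/2,1[$. Because $\Pi(1)=1$, the polynomial $(1-s)\Pi(s)$ is not constant. We can thus choose two values of $\alpha$ with different limits of $n\,\widetilde{\mathsf E}\omega$.

Expansion (12) is uniform in the set $A$. Therefore, for any deterministic bounds tending to $\zeta$, the confidence levels at these two images differ by a quantity of exact order $n^{-1}$. Bounds that do not tend to $\zeta$ do not even give the limit $p$. Consequently, no deterministic bound has error $o(n^{-1})$ at both images, whereas the data-driven bound in (16) has error $O(n^{-2})$ at both.

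Finally, the coefficient of $z$ in $\widetilde{\mathsf E}\pi_1$ has a nonzero limit, so $d_{\rm TV}(T,\mathcal N)$ has exact order $n^{-1/2}$ by (12). The total variation and coverage rates in Theorem 4.i) are therefore sharp.
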